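\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\floatstyle{ruled}
\newfloat{algo}{thpb}{lop}
\floatname{algo}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\lst}{\mathrm{list}}
\newcommand{\Wrap}{\mathrm{Wrap}}

\title{Constant-Round Ruling Sets with Polylogarithmic Broadcasts on a Clique:
Distance 3 Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berns, Hegeman and Pemmaraju (ICALP 2012) computed a $2$-ruling set on a clique
network in expected $O(\log\log n)$ rounds, and asked whether $s$-ruling sets
for a larger constant $s$ can be found faster. With point-to-point messages,
$s=2$ is now known to take $O(1)$ rounds. This paper considers randomized
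algorithms in the \emph{broadcast} congested clique with messages of
polylogarithmic size, and shows that there a constant number of rounds is enough
if and only if $s\ge 3$. First, we compute a $3$-ruling set of any graph, with
high probability, in $O(1)$ rounds of $O(\log^4 n)$-bit broadcasts. Next, we
prove that a $2$-ruling set requires $\Omega(\sqrt{\log\log n})$ rounds of
polylogarithmic broadcasts. Finally, we compute a $2$-ruling set, with high
probability, in $O(\log\log n/\log\log\log n)$ rounds of $O(\log^5 n)$-bit
broadcasts. A maximal independent set is known to require $\Omega(\log\log n)$
rounds in this model, so the cases $s=1,2,3$ have three different round
complexities.
\end{abstract}

\section{Introduction}

This paper asks how quickly the nodes of a clique network can break symmetry
when every message has to be a broadcast. The nodes are the vertices of an input
graph $G$, and each knows its incident edges. An \emph{$s$-ruling set} of $G$ is
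an independent set $I$ such that every node is within distance $s$ of $I$ in
$G$. A $1$-ruling set is a maximal independent set (MIS).

Berns, Hegeman and Pemmaraju \cite{BHP} showed that an $s$-ruling set algorithm
yields an $O(s)$-approximation for metric facility location on a clique. They
computed a $2$-ruling set in expected $O(\log\log n)$ rounds, asked whether a
constant $s>2$ allows a faster algorithm, and pointed to the absence of lower
bounds. In their model a node can send different $O(\log n)$-bit messages to
different nodes. In that model Cambus, Kuhn, Pai and Uitto \cite{CKPU}
eventually reached $O(1)$ rounds already for $s=2$.

Both algorithms collect sampled subgraphs with $O(n)$ edges. A sampled node may
have polynomially many sampled neighbors, so its edges must be spread over many
links. In \cite{BHP} this happens in a single step, which hands edges to relay
nodes, and all other communication is by broadcast. The \emph{broadcast
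congested clique}, also called the shared blackboard or distributed sketching
model, forbids that step. For this model Assadi, Kol and Zhang \cite{AKZ} proved
that an MIS needs $\Omega(\log\log n)$ rounds when messages have polylogarithmic
size. For constant $s\ge2$ and general graphs we know of no earlier
super-constant lower bound, and of no earlier upper bound below a fixed power of
$\log n$.

\paragraph{Main result.} For randomized algorithms in the broadcast congested
clique with polylogarithmic messages, an $s$-ruling set can be computed in
$O(1)$ rounds if and only if $s\ge3$. The bounds are as follows, where the upper
bounds hold with high probability.
\begin{center}
\begin{tabular}{llll}
 & rounds & bits per message & \\ \hline
$s=1$ & $\Omega(\log\log n)$ & any $\mathrm{polylog}(n)$ & \cite{AKZ}\\
$s=2$ & $O(\log\log n/\log\log\log n)$ & $O(\log^5 n)$ & Theorem \ref{thm:two}\\
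$s=2$ & $\Omega(\sqrt{\log\log n})$ & any $\mathrm{polylog}(n)$ & Theorem \ref{thm:lower}\\
$s\ge3$ & $O(1)$ & $O(\log^4 n)$ & Theorem \ref{thm:three}
\end{tabular}
\end{center}
Thus the speed-up for $s>2$ that \cite{BHP} asked about does occur under
broadcast, and the constant-round algorithm of \cite{CKPU} has no broadcast
counterpart. Our algorithms use longer messages than those of \cite{BHP,CKPU},
and our two bounds for $s=2$ do not match.

\subsection{Technical Overview of Contributions}

The nodes of $G=(V,E)$ have identifiers $1,\dots,n$. Each knows $n$, its own
identifier and those of its neighbors. In a round, all nodes simultaneously
broadcast $b$ bits each. Local computation is free. We require that every node
learn the output; if each node knows only whether it belongs to the output, one
more round achieves this. A quantity known to all nodes is \emph{public}.

We write $N[v]$ for the closed neighborhood of $v$, $B(v,k)$ for the nodes
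within distance $k$ of $v$, and $w(S)=\sum_{v\in S}w(v)$. Logarithms are to base
$2$. ``With high probability'' (w.h.p.) means with probability $1-n^{-c}$ for
any desired constant $c$. There are three technical contributions.

\begin{enumerate}
\item\textbf{Covering a node through a proxy.} To get within distance $2$ of
$I$, a node $z$ of degree $d$ proposes a random neighbor $x$ as its
\emph{proxy}. The node $x$ may be adjacent to far more rival proxies than it can
list. However, if a rival $x'$ has many neighbors in $N[z]$, one of those
neighbors can announce that $x'$ is within distance $2$ of $z$. It then does not
matter whether $xx'$ is an edge, because $z$ needs no proxy if $x'$ is selected.
If $x'$ has few neighbors in $N[z]$, it is unlikely to be adjacent to $x$. In
this way $z$ can cope with about $d^{1/3}$ rivals. We use this to multiply the
sampling rate of every uncovered node by $d^{1/3}$ in $O(1)$ rounds, for all
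degrees at once (Section \ref{sect:cover}).

\item\textbf{Finding initial sampling rates.} The process must start from rates
that put few proxies near each uncovered node. For $s=3$, one greedy step makes
the rate $1/(d+1)$ admissible, and four iterations finish the job. This is the
only use of the third hop. For $s=2$ we find smaller admissible rates by peeling
off degree classes, and then treat all classes together (Section
\ref{sect:ruling}).

\item\textbf{Round elimination with private shells.} The MIS lower bound of
\cite{AKZ} hides hard instances among edges to a few shared ``fooling'' nodes.
Shared nodes create paths of length $2$, which make $2$-ruling sets easy. We
hide a hard instance among edges to \emph{private} nodes, which form its
\emph{shell}. The shell is kept away from $I$ by making it a single node of a
second instance, one that is hard for MIS. Shared nodes are attached only to
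shells. Shell nodes are too numerous for their later messages to be negligible,
so we simulate them exactly, after publishing their edges by rejection sampling
(Section \ref{sect:lower}).
\end{enumerate}

\subsection{Related Work}

With point-to-point messages, the bound of \cite{BHP} was improved to
$O(\log\log\log n)$ by Hegeman, Pemmaraju and Sardeshmukh \cite{HPS} before the
constant bound of \cite{CKPU}. Ghaffari et al.\ \cite{GGKMR} compute an MIS in
$O(\log\log n)$ rounds. Algorithms of this kind bound the communication of an
average node, whereas the broadcast model bounds that of every node \cite{AKZ}.
Strong lower bounds for the point-to-point model would imply new circuit lower
bounds \cite{DKO}.

When communication is along the edges of $G$, the sparsification method of
\cite{KP,BKP,Gha} gives running times that are fractional powers of $\log n$ for
constant $s$. See \cite{PPPRR} for bounded message sizes and \cite{BLMU} for
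graphs of low arboricity. Lower bounds based on locality \cite{BBO} do not apply
on a clique. Konrad et al.\ \cite{KPRR} observe that their two-party lower bound
for MIS does not extend to $2$-ruling sets.

We borrow several tools. Lemmas \ref{lem:residual} and \ref{lem:greedy} are
weighted forms of the residual sparsity property of the random greedy algorithm
\cite{ACGMW,GGKMR}. The operation $\Wrap$ and Lemma \ref{lem:pool} follow
\cite{AKZ}, which builds on \cite{ANRW,AKO}. Lemma \ref{lem:one} is a rooted
version of the MIS bound of \cite{AKZ}, proved here in the form we need.
Rejection sampling from public coins is a standard compression device
\cite{HJMR}. Our theorems are proved without appeal to these papers.

\section{Covering by Proxies}
\label{sect:cover}

Our algorithms grow a public independent set $I$. For constant $k$, the set of
nodes within distance $k$ of $I$ can be made public in $k$ one-bit rounds. Let
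$L=\lceil C\ln n\rceil$ for a sufficiently large constant $C$. We often use the
following Chernoff bound: a Poisson or binomial variable with mean at most $\mu$
exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

We describe sampling by Poisson clocks. Only the order of the rings matters, and
w.h.p.\ it is determined by the first $O(\log n)$ bits of each ring time. If a
message would exceed the stated size bound, the algorithm reports failure.

\subsection{Greedy Processing of a Sparse Sample}

\begin{lemma}\label{lem:residual}
Let the elements $\omega$ of a finite set $\Omega$ ring according to independent
Poisson processes on a bounded time interval, with bounded rates
$\lambda_t(\omega)$ and totals $\lambda(\omega)=\int\lambda_t(\omega)\,dt$. Let
$A_t\subseteq\Omega$ be determined by the rings before time $t$ and be
non-increasing in $t$, with final value $A$. Call a ring of $\omega$ at time $t$
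a \emph{hit} if $\omega\in A_t$. Then the probability that there is no hit and
$\lambda(A)\ge L$ is at most $e^{-L}$.
\end{lemma}
\begin{proof}
Let $Y_t=\exp(\int_0^t\lambda_u(A_u)\,du)$ until the first hit, and $Y_t=0$
from then on. This bounded process grows at rate $\lambda_t(A_t)Y_t$ and drops
to $0$ at rate $\lambda_t(A_t)$, so it is a martingale with mean $1$. On the
stated event its final value is at least $e^L$. Apply Markov's inequality.
\end{proof}

The subroutine \textsc{Greedy}$(W,w)$ takes a public set $W$ disjoint from
$N[I]$, and public positive weights such that
\begin{equation}\label{eq:greedy}
w\bigl(\{u\in N[v]\cap W: w(u)\le w(v)\}\bigr)\le2\qquad\text{for all }v\in W.
\end{equation}
Each $v\in W$ rings at rate $Lw(v)$ on $[0,1]$ and broadcasts the time of its
first ring, if any. Each node that rang then lists its neighbors that rang and
have no larger weight. The subgraph induced by the nodes that rang is now
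public. All nodes scan it in order of time, adding a node to $I$ whenever it has
no neighbor in $I$.

\begin{lemma}\label{lem:greedy}
\textsc{Greedy} takes two rounds and keeps $I$ independent. W.h.p.\ its messages
have $O(\log^2n)$ bits, and afterwards every ball $B=B(y,k)$, $y\in V$, that is
disjoint from $I$ satisfies $w((B\cap W)\setminus N[I])<1$.
\end{lemma}
\begin{proof}
By \eqref{eq:greedy}, w.h.p.\ each list has at most $4L$ entries. Fix $B$ and
apply Lemma \ref{lem:residual} with $A_t=(B\cap W)\setminus N[I_t]$, where $I_t$
is the value of $I$ just before time $t$. A hit puts a node of $B$ into $I$.
Take a union bound over the at most $n^2$ balls.
\end{proof}

\subsection{Algorithm}

The procedure \textsc{Cover} receives a public set $U$ of nodes at distance at
least $3$ from $I$. Each $z\in U$ has a public weight $\rho(z)>0$ and knows a
nonempty set $X(z)\subseteq N[z]$ of possible proxies. The \emph{level} $K(z)$,
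which $z$ broadcasts, is the smallest power of two that is at least
$\max\{2,|X(z)|^{1/3}\}$. Hence $K(z)^3\le8|X(z)|$. For a public integer
$1\le T\le n$ and every $z\in U$ we require
\begin{align}
\sum_{z'\in U}\rho(z')\,\frac{|X(z')\cap B(z,2)|}{|X(z')|}&\le1,\label{eq:C1}\\
K(z)^T\rho(z)&\ge2.\label{eq:C2}
\end{align}
Put $\rho_j(z)=\min\{2,K(z)^j\rho(z)\}$ and $\theta=32TL$. Note that
$\rho_j(z)\le K(z)\rho_{j-1}(z)$.

A \emph{request} is a triple $q=(z,x,c)$ with an \emph{owner} $z\in U$, a
\emph{proxy} $x\in X(z)$ and a table $c$ of coins. The table has an independent
coin $c(y,x')$ for each $y\in N[z]$ and $x'\in N[y]$, equal to $1$ with
probability $K(z)^{-2}$. Every request has its own table, and node $y$ tosses
the coins $c(y,\cdot)$ privately. We say that $q$ \emph{witnesses} $x'$ if
$c(y,x')=1$ for some $y\in N[z]\cap N[x']$.

For a collection $\Lambda$ of requests, let $\Lambda[K]$ be the set of proxies
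of those requests whose owners have level at most $K$. Define
\[\lst(q,\Lambda)=\{x'\in N[x]\cap\Lambda[K(z)] : q\text{ does not witness }x'\}.\]
Witnessed nodes and listed nodes all lie in $B(z,2)$. The request $q$ is
\emph{light for} $\Lambda$ if $|\lst(q,\Lambda)|\le\theta$. It is then also
light for every subcollection of $\Lambda$.

\begin{algo}
\textbf{Input:} $I,U,X,\rho,T$ satisfying \eqref{eq:C1} and \eqref{eq:C2}\\
\textbf{Output:} An extension of $I$ that is within distance $2$ of every input
node of $U$\\[1mm]
Let $\Lambda_j$ denote the requests registered in iterations $1,\dots,j$, so
that $\Lambda_0=\emptyset$. For $j=1,\dots,T$:
\begin{enumerate}
\item Run \textsc{Greedy}$(U,\rho_{j-1})$. Delete from $U$ all nodes within
distance $2$ of $I$.
\item Each $z\in U$, with $K(z)=2^k$, issues requests at the rings of a Poisson
clock of rate $L\rho_j(z)$ on $[k,k+1)$. Each request has an independent uniform
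proxy in $X(z)$. Node $z$ broadcasts the times and the proxies.
\item For each new request $q=(z,x,c)$, each $y\in N[z]$ announces the nodes
$x'\in N[y]\cap\Lambda_{j-1}[K(z)]$ with $c(y,x')=1$. Then $x$ announces whether
$q$ is light for $\Lambda_{j-1}$. If it is, $q$ is \emph{registered}.
\item For each new request $q=(z,x,c)$, let $\Lambda_q$ consist of
$\Lambda_{j-1}$ and the new registered requests with earlier times. Each
$y\in N[z]$ announces the nodes $x'\in N[y]\cap\Lambda_q[K(z)]$ with
$c(y,x')=1$. Then $x$ announces whether $q$ is light for $\Lambda_q$, and if it
is, broadcasts $\lst(q,\Lambda_q)$.
\item All nodes scan the new requests in order of time. The proxy of
$q=(z,x,c)$ joins $I$ if $q$ is light for $\Lambda_q$ and no node of
$I\cap\Lambda_q[K(z)]$ is witnessed by $q$ or belongs to $\lst(q,\Lambda_q)$.
\item Delete from $U$ all nodes within distance $2$ of $I$.
\end{enumerate}
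\caption{\textsc{Cover}}
\label{alg:cover}
\end{algo}

Algorithm \ref{alg:cover} handles all requests of an iteration in parallel, so
an iteration takes $O(1)$ rounds. Step 1 limits the number of owners for which a
node has to act as a witness. Step 3 discards requests whose lists are already
too long. This is needed because the analysis bounds the rate only of requests
that would have been accepted in the previous iteration. Steps 4 and 5 resolve
the conflicts among the remaining requests.

\subsection{Coverage Analysis}

\begin{lemma}\label{lem:safe}
The set $I$ remains independent. If a request $q$ is light for $\Lambda_q$, and
its owner is at distance at least $3$ from $I$ when $q$ is scanned, then its
proxy joins $I$.
\end{lemma}
\begin{proof}
Let $q=(z,x,c)$. When Step 5 begins, $z$ is at distance at least $3$ from $I$,
so $x\notin N[I]$. Suppose that $x'\in N[x]$ joins $I$ earlier in the scan,
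through a request $q'$. Then $q'$ is light for
$\Lambda_{q'}\supseteq\Lambda_{j-1}$, so it is registered. Its owner has level
at most $K(z)$, by the choice of time intervals. Thus $x'\in\Lambda_q[K(z)]$,
and $x'$ is witnessed or listed, so $q$ is rejected. The second claim holds
because witnessed and listed nodes lie in $B(z,2)$.
\end{proof}

Let $U'_j$ and $U_j$ be the values of $U$ after Steps 1 and 6 of iteration $j$,
and let $U_0$ be the input set. Let $a_j(z,x)$ be the probability, over a fresh
table $c$ and with $\Lambda_j$ fixed, that $(z,x,c)$ is light for $\Lambda_j$.
Define
\[\load_j(z)=\sum_{z'\in U_j}\frac{\rho_j(z')}{|X(z')|}
\sum_{x\in X(z')\cap B(z,2)}a_j(z',x).\]

\begin{lemma}\label{lem:inv}
W.h.p.\ the following hold for $j=1,\dots,T$.
\begin{enumerate}
\item[(a)] $\rho_{j-1}(B(z,2)\cap U'_j)<1$ for all $z\in U'_j$.
\item[(b)] $|\Lambda_j[K(z)]\cap B(z,2)|\le2jLK(z)$ for all $z\in U'_j$.
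\item[(c)] $\load_j(z)<1$ for all $z\in U_j$.
\item[(d)] $\rho_j(N[z]\cap U_j)<2$ for all $z\in U_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction, and need only the non-strict forms of (c) and (d), together
with (b), for $j-1$. For $j=0$ the set in (b) is empty. The non-strict forms of
(c) and (d) follow from \eqref{eq:C1}, since $X(z')\subseteq B(z,2)$ whenever
$z'\in N[z]$. Now let $j\ge1$ and condition on the first $j-1$ iterations.

(a) By (d) for $j-1$, the call in Step 1 satisfies \eqref{eq:greedy}. Lemma
\ref{lem:greedy} gives (a). Condition on Step 1 as well.

(b) Whether a new request is registered depends only on that request and on
$\Lambda_{j-1}$. So the numbers of new registered requests with owner $z'$ and
proxy $x$ are independent Poisson variables with means
$L\rho_j(z')a_{j-1}(z',x)/|X(z')|$. The sum of these means over $K(z')\le K(z)$
and $x\in B(z,2)$ is at most $LK(z)\load_{j-1}(z)\le LK(z)$. W.h.p.\ the set in
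(b) therefore gains at most $2LK(z)$ nodes.

(c) Fix $z\in U'_j$. The triples $(z',x,c)$ with $z'\in U'_j$ ring according to
independent Poisson processes. Let $A_t$ consist of the triples such that
\begin{itemize}
\item $x\in B(z,2)$;
\item the triple is light for $\Lambda_{j-1}$ together with the new requests
registered before time $t$;
\item $z'$ is at distance at least $3$ from $I$ once all requests before time
$t$ have been scanned.
\end{itemize}
The treatment of a request does not depend on later requests. Hence $A_t$ is
determined by the rings before time $t$, and it is non-increasing. By Lemma
\ref{lem:safe}, a hit puts a node of $B(z,2)$ into $I$, and then $z\notin U_j$.
The total rate of the final set is exactly $L\cdot\load_j(z)$. Lemma
\ref{lem:residual} gives (c).

(d) Let $z\in U_j$ and $K=K(z)$. Draw a fresh request $q$ with owner $z$ and a
uniform proxy. If $m=|X(z)\cap N[x']|$, then a node $x'\in\Lambda_j[K]$ belongs
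to $\lst(q,\Lambda_j)$ with probability at most
\[\frac{m}{|X(z)|}\,(1-K^{-2})^{m}\le\frac{K^2}{|X(z)|}.\]
This probability is $0$ unless $x'\in B(z,2)$. By (b),
\[\E\,|\lst(q,\Lambda_j)|\le\frac{2TLK^3}{|X(z)|}\le16TL=\theta/2.\]
By Markov's inequality, $a_j(z,x)$ has average at least $1/2$ over $x\in X(z)$.
Applying this to each $z'\in N[z]\cap U_j$, for which
$X(z')\subseteq B(z,2)$, gives $\rho_j(N[z]\cap U_j)\le2\load_j(z)<2$.

The proof uses a union bound over polynomially many events, each of probability
at most $e^{-L/3}$.
\end{proof}

\subsection{Message Size Analysis}

\begin{lemma}\label{lem:size}
W.h.p.\ all messages of \textsc{Cover} have $O(T\log^4n)$ bits.
\end{lemma}
\begin{proof}
Consider iteration $j$. Lemma \ref{lem:greedy} covers Step 1. An owner issues at
most $4L$ requests w.h.p., so a request can be named with $O(\log n)$ bits.
Every node $y\in V$ satisfies
\begin{equation}\label{eq:nbr}
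\rho_{j-1}(N[y]\cap U'_j)<1.
\end{equation}
Indeed, if $N[y]\cap U'_j$ contains a node $z$, then $N[y]\subseteq B(z,2)$ and
Lemma \ref{lem:inv}(a) applies.

\emph{Proxies.} We have $K(z)/|X(z)|\le8/K(z)^2\le2$. The number of requests
with proxy $x$ is thus Poisson with mean at most
$\sum_{z\in N[x]\cap U'_j}LK(z)\rho_{j-1}(z)/|X(z)|\le2L$. W.h.p.\ $x$ sends at
most $4L$ lists, each with at most $\theta$ entries.

\emph{Witnesses.} Fix a node $y$ and the level $K$ of some $z\in N[y]\cap U'_j$.
By \eqref{eq:nbr}, w.h.p.\ the owners of level $K$ in $N[y]$ issue at most $2LK$
requests. For each such request $q$, node $y$ inspects only the coins $c(y,x')$
with $x'\in N[y]\cap\Lambda_q[K]$. By Lemma \ref{lem:inv}(b) there are at most
$2TLK$ of them. So w.h.p.\ at most $4TL^2K^2$ coins are inspected in total.

Expose the requests in order of time. Which coins of $q$ are inspected depends
on the earlier requests, and not on the table of $q$. The inspected coins,
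followed by dummy coins, therefore form an independent sequence with bias
$K^{-2}$. W.h.p.\ its first $4TL^2K^2$ terms include at most $8TL^2$ ones. There
are $O(\log n)$ levels, so $y$ makes $O(T\log^3n)$ announcements of $O(\log n)$
bits each.
\end{proof}

By \eqref{eq:C2}, $\rho_T(z)=2$ for every $z$. Since $z\in N[z]$, Lemma
\ref{lem:inv}(d) forces $U_T=\emptyset$. With Lemmas \ref{lem:safe} and
\ref{lem:size}, this proves the following.

\begin{theorem}\label{thm:cover}
Suppose that \eqref{eq:C1} and \eqref{eq:C2} hold. In $O(T)$ rounds of
$O(T\log^4n)$-bit broadcasts, \textsc{Cover} w.h.p.\ extends $I$ to an
independent set that is within distance $2$ of every node of $U$.
\end{theorem}

\section{Computing a $3$-Ruling Set and a $2$-Ruling Set}
\label{sect:ruling}

It remains to establish condition \eqref{eq:C1} with weights that are not too
small.

\subsection{Algorithms}

Algorithm \ref{alg:three} does this with one call to \textsc{Greedy}. Algorithm
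\ref{alg:two} makes one call for each of a sequence of degree thresholds. Let
$\tau=\max\{2,\lceil\sqrt{\log\log n}\,\rceil\}$ and let $J$ be the least
integer with $\tau^J\ge\log n$. The thresholds are $\Delta_j=2^{\tau^{J-j}}$ for
$0\le j\le J$, and $\Delta_{J+1}=0$. Thus $\Delta_0\ge n$ and $\Delta_J=2$.

\begin{algo}
\textbf{Input:} A graph $G$\qquad\textbf{Output:} A $3$-ruling set $I$
\begin{enumerate}
\item $I:=\emptyset$. Each $v$ broadcasts $|N[v]|$, and $\rho(v):=1/|N[v]|$.
\item Run \textsc{Greedy}$(V,\rho)$. Let $U$ be the set of nodes at distance at
least $4$ from $I$.
\item Run \textsc{Cover} on $U$ with weights $\rho$, $X(z)=N[z]$ and $T=4$.
\end{enumerate}
\caption{Constant-Round $3$-Ruling Set}
\label{alg:three}
\end{algo}

\begin{algo}
\textbf{Input:} A graph $G$\qquad\textbf{Output:} A $2$-ruling set $I$
\begin{enumerate}
\item $I:=\emptyset$ and $W_0:=V$.
\item For $j=0,\dots,J$:
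\begin{enumerate}
\item Run \textsc{Greedy} on $W_j$ with all weights equal to $1/\Delta_j$.
\item Let $Y_j$ be the set of nodes of $W_j$ at distance at least $3$ from $I$.
\item Make $Z_j:=\{z\in Y_j:|N[z]\cap Y_j|>\Delta_{j+1}\}$ public, and let
$W_{j+1}:=Y_j\setminus Z_j$.
\item For $z\in Z_j$ let $X(z):=N[z]\cap Y_j$ and $\rho(z):=\Delta_j^{-3}$.
\end{enumerate}
\item Let $U$ be the set of nodes of $\bigcup_jZ_j$ at distance at least $3$
from $I$. Run \textsc{Cover} on $U$ with $T=9\tau+1$.
\end{enumerate}
\caption{Broadcast $2$-Ruling Set}
\label{alg:two}
\end{algo}

\subsection{Analysis}

\begin{theorem}\label{thm:three}
On every $n$-node graph, Algorithm \ref{alg:three} computes a $3$-ruling set
w.h.p.\ in $O(1)$ rounds of $O(\log^4n)$-bit broadcasts.
\end{theorem}
\begin{proof}
The left side of \eqref{eq:greedy} is at most $|N[v]|\rho(v)=1$. By Lemma
\ref{lem:greedy}, $\rho(B(z,3)\cap U)<1$ for all $z\in U$. The set $N[z']$ meets
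$B(z,2)$ only if $z'\in B(z,3)$, so \eqref{eq:C1} holds. Since
$K(z)^3\rho(z)\ge1$ and $K(z)\ge2$, condition \eqref{eq:C2} holds with $T=4$.
Theorem \ref{thm:cover} takes care of $U$, and all other nodes are already
within distance $3$ of $I$.
\end{proof}

\begin{theorem}\label{thm:two}
On every $n$-node graph, Algorithm \ref{alg:two} computes a $2$-ruling set
w.h.p.\ in $O(\log\log n/\log\log\log n)$ rounds of $O(\log^5n)$-bit broadcasts.
\end{theorem}
\begin{proof}
By construction $|N[v]\cap W_j|\le\Delta_j$ for $v\in W_j$, and $W_j$ is
disjoint from $N[I]$ when it is processed. So every call in Step 2 is valid.
Since $W_{J+1}=\emptyset$, every node outside $U$ is within distance $2$ of $I$
when Step 3 begins.

Let $z\in U$. The ball $B(z,2)$ was disjoint from $I$ after each call in Step 2,
so Lemma \ref{lem:greedy} gives $|B(z,2)\cap Y_j|<\Delta_j$ for every $j$. A
node of $Y_j$ lies in $X(z')$ for at most $\Delta_j$ nodes $z'\in Z_j$. Hence
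$Z_j$ contributes at most $\Delta_j^2\cdot\Delta_j^{-3}$ to the sum in
\eqref{eq:C1}. The numbers $\Delta_0,\dots,\Delta_J$ are distinct powers of two,
each at least $2$, so the sum is at most $1$.

For $z\in Z_j$ with $j<J$ we have $K(z)^{3\tau}\ge\Delta_{j+1}^\tau=\Delta_j$.
For $j=J$ we have $K(z)\ge2=\Delta_J$. So \eqref{eq:C2} holds with $T=9\tau+1$,
and Theorem \ref{thm:cover} applies. The number of rounds is
$O(J+\tau)=O(\log\log n/\log\log\log n)$.
\end{proof}

Apart from its call to a ruling set procedure, the facility location algorithm
of \cite{BHP} uses only $O(1)$ rounds of broadcasts. Theorem \ref{thm:three}
therefore lets that $O(1)$-approximation run w.h.p.\ in $O(1)$ rounds of
$O(\log^4n)$-bit broadcasts, for costs of $O(\log n)$ bits.

\section{A Lower Bound for $2$-Ruling Sets}
\label{sect:lower}

A \emph{rooted instance} $\mathcal D$ of size $|\mathcal D|=\ell$ is a
distribution on pairs $(H,z)$, where $H$ is a graph on $\{1,\dots,\ell\}$ and
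$z$ is a node, the \emph{root}. The nodes are not told the root. Define
\[\val_k(\mathcal D;r,b)=\max\ \mathbf P\bigl(I\text{ is independent in }H
\text{ and meets }B_H(z,k)\bigr).\]
The maximum is over protocols with $r$ rounds of $b$-bit messages whose output
$I$ is determined by the messages and any public coins. By averaging, a
deterministic protocol attains it. We write $\TV$ for total variation distance
and $\MI$ for mutual information in bits.

\subsection{Construction}

Fix an integer $h\ge3$. All message sizes below are integers that are at least
$h$. Put $D(b,\ell)=2bh^2\ell^4$.

\paragraph{Wrapping.} Let $\mathcal D$ have size $\ell$, and let $Q$ be a fixed
set of its nodes. Put $D=D(b,\ell)$ and $m=bh^2D$. The instance
$\Wrap_b(\mathcal D,Q)$ has $h$ \emph{groups}. Each group consists of $m$
independent \emph{copies} drawn from $\mathcal D$, and a \emph{pool} of $D$
further nodes. In each copy, each node of $Q$ is joined to each pool node of its
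group independently with probability $1/2$. The $hD$ pool nodes form one clique.
The root is the root of a uniformly random copy $i$, the \emph{root copy}.
Finally, identifiers are assigned by an independent uniformly random permutation
$\pi$.

An independent set meets at most one pool, and $i$ is independent of $\pi$ and
the graph. Therefore, for every protocol,
\begin{equation}\label{eq:pool}
\mathbf P(I\text{ is independent and meets the pool of the root's group})\le1/h.
\end{equation}

\paragraph{Instances for distance 1.} The instance $\mathcal G^1_0(b)$ has $2h$
nodes. Its root is uniformly random and isolated, and the other nodes form a
clique. For $r\ge1$ let $\mathcal G^1_r(b)=\Wrap_b(\mathcal G^1_{r-1}(3b),Q)$,
where $Q$ contains all nodes.

\paragraph{Instances for distance 2.} Let $\mathcal G^2_0(b)=\mathcal G^1_0(b)$.
For $r\ge1$ let $\ell=|\mathcal G^2_{r-1}(3b)|$ and $b'=b\ell D(b,\ell)$. We
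first define an instance $\mathcal C$ on a fixed node set.
\begin{enumerate}
\item Draw $(\Gamma,g^*)$ from $\mathcal G^1_r(b')$.
\item For each node $g$ of $\Gamma$, draw $(H_g,z_g)$ independently from
$\mathcal G^2_{r-1}(3b)$ and place it on a set $P_g$ of $\ell$ nodes, the
\emph{core} of $g$.
\item Give each core node $u$ a private set $S_u$ of $D(b,\ell)$ further nodes,
and join $u$ to an independent uniformly random subset $\xi_u\subseteq S_u$. The
\emph{shell} of $g$ is $X_g=\bigcup_{u\in P_g}S_u$.
\item For each edge $gg'$ of $\Gamma$, join every node of $X_g$ to every node of
$X_{g'}$.
\end{enumerate}
The root of $\mathcal C$ is $z_{g^*}$. We set
$\mathcal G^2_r(b)=\Wrap_b(\mathcal C,\bigcup_gX_g)$. In particular, the new
pools are not adjacent to any core node.

\begin{lemma}\label{lem:instsize}
For $r\ge1$ we have $|\mathcal G^2_r(b)|\le b^{2^{14r^2}}$.
\end{lemma}
\begin{proof}
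Wrapping turns size $\ell$ into $h(m\ell+D)\le4b^2h^5\ell^5\le(b\ell)^7$. Since
$2h\le b^2$ and $3b\le b^2$, induction gives
$|\mathcal G^1_r(b)|\le b^{\beta_r}$ with $\beta_r=2\cdot21^r$.

Suppose that $|\mathcal G^2_{r-1}(b)|\le b^\alpha$ for all $b\ge h$, where
$\alpha\ge2$. Then $\ell\le b^{2\alpha}$ and
$b'\le b^{5+10\alpha}\le b^{13\alpha}$. Also $|\mathcal C|\le(b')^{\beta_r+1}$,
so
\[|\mathcal G^2_r(b)|\le(b')^{7(\beta_r+2)}\le(b')^{14\beta_r}
\le b^{364\cdot21^r\alpha}.\]
Starting from $\alpha=2$, the exponent after $r$ steps is
$2\cdot364^r\cdot21^{r(r+1)/2}\le2^{14r^2}$.
\end{proof}

\subsection{Eliminating a Round}

Throughout this subsection we fix a deterministic protocol $\Pi$ with $r\ge1$
rounds of $b$-bit messages. The first lemma says that a node with many random
neighbors cannot single out a few others.

\begin{lemma}\label{lem:mask}
Let identifiers be assigned by a uniformly random permutation $\pi$. Fix a node
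$u$ and disjoint sets $Y,S$ of other nodes, with $|Y|\le\ell$ and
$|S|=D(b,\ell)$. Let $\mu_u(Y)$ be the law, given $\pi$, of the first message of
$u$ when its neighbors are $Y$ and a uniformly random subset of $S$. Then
$\E_\pi\TV(\mu_u(Y),\mu_u(\emptyset))\le1/(h\ell)$.
\end{lemma}
\begin{proof}
Add the elements of $Y$ one at a time, and compare $\mu_u(Y')$ with
$\mu_u(Y'\cup\{a\})$. Fix the identifiers of all nodes outside $S\cup\{a\}$.
This fixes the set $\Sigma$ of remaining identifiers, and $\pi(a)$ is uniform in
$\Sigma$. The message of $u$ is now a function $f(\chi)$ of its adjacency vector
$\chi\in\{0,1\}^\Sigma$.

Let $\chi$ be uniform, and let $\delta_j$ be the distance between the laws of
$f(\chi)$ given $\chi_j=0$ and given $\chi_j=1$. The distance we want is
$\delta_{\pi(a)}$. Pinsker's inequality gives
$\MI(\chi_j;f(\chi))\ge\delta_j^2/2$. Independence of the coordinates gives
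$\sum_j\MI(\chi_j;f(\chi))\le b$. Hence
$\E\,\delta_{\pi(a)}\le\sqrt{2b/|\Sigma|}\le1/(h\ell^2)$. Sum over the elements
of $Y$.
\end{proof}

The next lemma says that a pool, being shared by many copies, reveals little
about the root copy.

\begin{lemma}\label{lem:pool}
Run $\Pi$ on $\Wrap_b(\mathcal D,Q)$. For a copy $j$, let $Z_j$ consist of its
graph, its root and its edges to the pool, and let $M_j$ be its first-round
messages. Let $M_{\rm out}$ be the first-round messages of all nodes outside the
root copy $i$. Resampling $M_{\rm out}$ from its conditional law given
$(\pi,i,M_i)$ changes the law of $(\pi,i,Z_i,M_{\rm out})$ by at most $1/h$ in
total variation.
\end{lemma}
\begin{proof}
Fix $\pi$. Different groups are then independent. Consider a group with copies
$1,\dots,m$, and let $M_F$ be the first-round messages of its pool. The $Z_j$
are independent and $M_j$ is a function of $Z_j$, so the $Z_j$ remain
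independent given $M_1,\dots,M_m$. As $M_F$ has $bD$ bits,
\[\sum_{j=1}^m\MI(Z_j;M_F\mid M_1,\dots,M_m)\le bD.\]
The messages of the other copies and groups are independent of $Z_j$, so the
$j$th term equals $\MI(Z_j;M_{\rm out}\mid M_j,\,i=j)$. Averaging gives
$\MI(Z_i;M_{\rm out}\mid\pi,i,M_i)\le bD/m=h^{-2}$. The claim follows from the
inequalities of Pinsker and Jensen.
\end{proof}

We now consider a random graph that contains a sample $(H,z)$ of a rooted
instance $\mathcal D$ of size $\ell$. The rest of the graph is described by a
triple $(R,\xi,\zeta)$ that is independent of $(H,z)$, as follows.
\begin{itemize}
\item $R$ determines the identifiers given to the nodes of $H$, which form a set
$P$. The graph induced on $P$ is $H$. The variable $R$ also determines, for each
$u\in P$, a set $S_u$ of identifiers outside $P$. These sets may overlap.
\item Given $R$, the sets $\xi_u\subseteq S_u$ are independent and uniformly
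random. The neighbors of $u$ outside $P$ are exactly $\xi_u$.
\item $\zeta$ is the graph induced outside $P$.
\end{itemize}
Let $M_P=(M_u)_{u\in P}$ and $M_{\rm rest}$ be the first-round messages of the
nodes inside and outside $P$. Let $Y_u$ be the set of neighbors of $u$ in $P$.
Let $\mu_u(Y)$ be the law, given $R$, of the first message of $u$ when its
neighbors are $Y\cup\xi_u$.

\begin{lemma}\label{lem:elim}
In this setting, suppose that $2^b\ge h\ell$ and that
\begin{enumerate}
\item[(i)] $\E\sum_{u\in P}\TV(\mu_u(Y_u),\mu_u(\emptyset))\le1/h$;
\item[(ii)] for some randomized map $\kappa$, replacing $M_{\rm rest}$ by
$\kappa(R,M_P)$ changes the law of $(H,z,R,\xi,M_{\rm rest})$ by at most
$\delta$.
\end{enumerate}
Then, for every $k$, the probability that $I\cap P$ is independent and meets
$B_H(z,k)$ is at most $\val_k(\mathcal D;r-1,3b)+\delta+2/h$.
\end{lemma}
\begin{proof}
We construct a protocol $\Pi'$ for $H$. Public coins provide $R$, independent
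messages $M_u\sim\mu_u(\emptyset)$, and $M_{\rm rest}=\kappa(R,M_P)$. These
messages stand for the first round of $\Pi$. If $r=1$, they determine $I$ and
$\Pi'$ needs no communication.

Public coins also provide, for each $u$, a sequence of $2^{2b}$ independent
uniform subsets of $S_u$. Node $u$ takes as $\xi_u$ the first of them that,
together with $Y_u$, would make it send $M_u$. If there is none, it takes the
first set of the sequence. In the first round of $\Pi'$, node $u$ broadcasts the
index of $\xi_u$ and its second-round message of $\Pi$. This takes $3b$ bits.

Now $\xi$ is public. The nodes use public coins to draw $\zeta$ from its true
conditional law given $(R,\xi,M_{\rm rest})$, or arbitrarily if that law is
undefined. The inputs of all nodes outside $P$ are then public, so everyone can
compute their messages from round $2$ on. Their second-round messages are
computed late, which is harmless because messages of the same round do not
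depend on each other. The remaining rounds of $\Pi$ are simulated directly, and
$\Pi'$ outputs $I\cap P$ after $r-1$ rounds.

We pass from the true law of $(H,z,R,\xi,M_P,M_{\rm rest})$ to the simulated law
in three steps.
\begin{enumerate}
\item Replace $M_{\rm rest}$ by $\kappa(R,M_P)$, at cost $\delta$. The resulting
law can be generated by drawing each $M_u$ from $\mu_u(Y_u)$ and taking $\xi_u$
to be the first match in an infinite sequence of uniform subsets.
\item Truncate the sequences. Given $M_u=M$, the expected index of the first
match is the reciprocal of the probability of $M$. Its unconditional expectation
is thus at most $2^b$. By Markov's inequality, truncation costs at most
$\ell2^{-b}\le1/h$.
\item Draw each $M_u$ from $\mu_u(\emptyset)$ instead. By (i), this costs at
most $1/h$.
\end{enumerate}
In the true experiment, $M_{\rm rest}$ is a function of $(R,\xi,\zeta)$, which
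is independent of $(H,z)$, and $M_P$ is a function of $(H,R,\xi)$. So $\zeta$ is
independent of $(H,z,M_P)$ given $(R,\xi,M_{\rm rest})$. Both experiments thus
generate $\zeta$ and the later rounds by the same rule, and the distance does
not increase.
\end{proof}

\subsection{Analysis}

Message sizes only grow, and instance sizes only shrink, as the recursive
definitions are unfolded. The hypothesis on $2^b$ in each of the next two lemmas
therefore passes to all the instances used inside the one in question.

\begin{lemma}\label{lem:one}
If $2^b\ge h|\mathcal G^1_r(b)|$, then
$\val_1(\mathcal G^1_r(b);r,b)\le(4r+1)/h$.
\end{lemma}
\begin{proof}
For $r=0$ the output is a fixed set. It can be independent only if it has at
most two nodes, and it then contains the isolated root with probability at most
$1/h$.

Let $r\ge1$, let $(H,z)$ be the root copy, and let $F$ be the pool of its group.
Apply Lemma \ref{lem:elim} with $R=(\pi,i)$ and $S_u=F$ for all $u$. Since $\pi$
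is independent of $(i,H)$, Lemma \ref{lem:mask} gives (i). Lemma \ref{lem:pool}
gives (ii) with $\delta=1/h$. We have $B(z,1)\subseteq B_H(z,1)\cup F$. By
induction and \eqref{eq:pool}, the value is at most
$(4r-3)/h+3/h+1/h$.
\end{proof}

\begin{lemma}\label{lem:twohard}
If $2^b\ge h|\mathcal G^2_r(b)|$, then
$\val_2(\mathcal G^2_r(b);r,b)\le(2r^2+8r+1)/h$.
\end{lemma}
\begin{proof}
The case $r=0$ is as in Lemma \ref{lem:one}. Let $r\ge1$ and fix a deterministic
protocol. Cores, shells and $\Gamma$ now refer to the root copy of $\mathcal C$.
Write $(H,z)=(H_{g^*},z_{g^*})$ and $P=P_{g^*}$, and let $F$ be the pool of the
root's group. The neighbors of a node $u\in P$ lie in $P\cup S_u$. The neighbors
of a node of $S_z$ lie in $\{z\}$, in $F$, and in the shells of the neighbors of
$g^*$. Therefore
\[B(z,2)\ \subseteq\ F\ \cup\bigcup_{g\in B_\Gamma(g^*,1)}X_g\ \cup\ B_H(z,2).\]
For each of these three parts, we bound the probability that $I$ is independent
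and meets it.

\emph{The pool.} By \eqref{eq:pool}, the probability is at most $1/h$.

\emph{The shells.} We construct an $r$-round protocol for $\Gamma$. Public coins
provide $\pi$, $i$, all other copies, all pool edges, and all edges at the core
nodes of the root copy. These are independent of $(\Gamma,g^*)$. Only the shell
nodes have inputs that depend on $\Gamma$, and node $g$ knows the inputs of all
nodes of $X_g$. It simulates them with $b|X_g|=b'$ bits per round, while all
other nodes are simulated publicly. The output is
$\{g:I\cap X_g\ne\emptyset\}$, which is independent in $\Gamma$ whenever $I$ is
independent. By Lemma \ref{lem:one}, the probability is at most $(4r+1)/h$.

\emph{The core.} We apply Lemma \ref{lem:elim} to $(H,z)$, with the private sets
$S_u$. Let $R$ consist of $\pi$, $i$, $\Gamma$, $g^*$, and all edges at the
cores $P_g$ with $g\ne g^*$. The required independence holds by construction.
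Lemma \ref{lem:mask} gives (i), because $\pi$ is independent of $(i,g^*,H)$.

To verify (ii), split $M_{\rm rest}$ into the messages of the other cores, the
messages of the shells, and $M_{\rm out}$. The first part is a function of $R$.
By Lemma \ref{lem:pool}, at cost $1/h$ we may generate $M_{\rm out}$ from
$(\pi,i)$ and the messages of the root copy. After this change, the pool edges
of the root copy matter only through the messages of its shell nodes.

Condition on $\pi$, $i$ and the sample of $\mathcal C$ in the root copy. This
fixes $(H,z,R,\xi)$. Different shell nodes have independent pool edges, so their
messages are now independent. Apply Lemma \ref{lem:mask} to each shell node $x$,
with $S=F$, with $Y$ the neighbors of $x$ in the copy, and with $|\mathcal C|$
in place of $\ell$. At a total expected cost of $1/h$, we may draw the message
of every $x$ from the law $\mu_x(\emptyset)$ of that lemma, which depends only
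on $(\pi,i)$. All of $M_{\rm rest}$ is now generated from $(R,M_P)$, so (ii)
holds with $\delta=2/h$. The probability for the core is thus at most
$\val_2(\mathcal G^2_{r-1}(3b);r-1,3b)+4/h$.

Altogether the bound grows by $(4r+6)/h$ from $r-1$ to $r$, and
$1+\sum_{j=1}^r(4j+6)=2r^2+8r+1$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $b\ge\max\{2\log n,1100r^2\}$ and $n\ge b^{2^{14r^2}}$. For every
protocol with $r$ rounds of $b$-bit broadcasts, even one with public coins,
there is an $n$-node graph on which it outputs a $2$-ruling set with probability
at most $1/100$. Consequently, to succeed with a larger probability on all
graphs, a protocol with polylogarithmic messages needs
$\Omega(\sqrt{\log\log n})$ rounds, and a protocol with a constant number of
rounds needs messages of $n^{\Omega(1)}$ bits.
\end{theorem}
\begin{proof}
Take $h=1100r^2$, so that $h\le b\le n$. By Lemma \ref{lem:instsize},
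$|\mathcal G^2_r(b)|\le n$, and so $h|\mathcal G^2_r(b)|\le n^2\le2^b$. Pad the
instance to $n$ nodes with isolated nodes, which can be simulated publicly. A
$2$-ruling set is independent and meets $B(z,2)$. By Lemma \ref{lem:twohard},
the protocol outputs one with probability at most $(2r^2+8r+1)/h\le1/100$ on
this distribution, and hence on some graph.

For the consequences, note that messages can always be lengthened. If
$b=(\log n)^{O(1)}$, the hypotheses can be met for large $n$ whenever
$r\le\frac14\sqrt{\log\log n}$. If $r$ is constant, they hold for large $n$ with
$b=\lfloor n^{2^{-14r^2}}\rfloor$.
\end{proof}

Every $s$-ruling set is also an $(s+1)$-ruling set. Theorems \ref{thm:three} and
\ref{thm:lower} therefore combine to give the main result.

\begin{theorem}\label{thm:main}
Let $s\ge1$ be an integer. In the broadcast congested clique with
polylogarithmic messages, there is a randomized $O(1)$-round algorithm that
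computes an $s$-ruling set of every graph w.h.p.\ if and only if $s\ge3$.
\end{theorem}

\section{Concluding Remarks}

With polylogarithmic broadcasts, the round complexity of $2$-ruling sets lies
between $\Omega(\sqrt{\log\log n})$ and $O(\log\log n/\log\log\log n)$. We have
not closed this gap. The square root arises because each of the $r$ levels of
our construction contains an MIS instance whose size is doubly exponential in
the number of remaining rounds. Substantially smaller instances with the
property in Lemma \ref{lem:one} would improve the bound.

We also do not know whether a constant number of rounds is enough, for some
constant $s$, when broadcasts are limited to $O(\log n)$ bits or when the
algorithm must be deterministic.

\begin{thebibliography}{99}

\bibitem{ACGMW} Ahn, K.J., Cormode, G., Guha, S., McGregor, A., Wirth, A.:
Correlation clustering in data streams. In: ICML (2015)

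\bibitem{ANRW} Alon, N., Nisan, N., Raz, R., Weinstein, O.: Welfare maximization
with limited interaction. In: FOCS (2015)

\bibitem{AKO} Assadi, S., Kol, G., Oshman, R.: Lower bounds for distributed
sketching of maximal matchings and maximal independent sets. In: PODC (2020)

\bibitem{AKZ} Assadi, S., Kol, G., Zhang, Z.: Rounds vs communication tradeoffs
for maximal independent sets. In: FOCS (2022). arXiv:2209.09049

\bibitem{BBO} Balliu, A., Brandt, S., Olivetti, D.: Distributed lower bounds for
ruling sets. In: FOCS (2020). arXiv:2004.08282

\bibitem{BLMU} Baumecker, M., Latypov, R., Maus, Y., Uitto, J.: Near-optimal
distributed 2-ruling sets on graphs with low arboricity. arXiv:2606.11974 (2026)

\bibitem{BHP} Berns, A., Hegeman, J., Pemmaraju, S.V.: Super-fast distributed
algorithms for metric facility location. In: ICALP (2012). Full version:
arXiv:1308.2473

\bibitem{BKP} Bisht, T., Kothapalli, K., Pemmaraju, S.V.: Brief announcement:
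Super-fast $t$-ruling sets. In: PODC (2014)

\bibitem{CKPU} Cambus, M., Kuhn, F., Pai, S., Uitto, J.: Time and space optimal
massively parallel algorithm for the 2-ruling set problem. In: DISC (2023).
arXiv:2306.00432

\bibitem{DKO} Drucker, A., Kuhn, F., Oshman, R.: On the power of the congested
clique model. In: PODC (2014)

\bibitem{Gha} Ghaffari, M.: An improved distributed algorithm for maximal
independent set. In: SODA (2016)

\bibitem{GGKMR} Ghaffari, M., Gouleakis, T., Konrad, C., Mitrovi\'c, S.,
Rubinfeld, R.: Improved massively parallel computation algorithms for MIS,
matching, and vertex cover. In: PODC (2018)

\bibitem{HJMR} Harsha, P., Jain, R., McAllester, D., Radhakrishnan, J.: The
communication complexity of correlation. IEEE Trans. Inf. Theory 56(1) (2010)

\bibitem{HPS} Hegeman, J.W., Pemmaraju, S.V., Sardeshmukh, V.B.:
Near-constant-time distributed algorithms on a congested clique. In: DISC
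(2014). arXiv:1408.2071

\bibitem{KPRR} Konrad, C., Pemmaraju, S.V., Riaz, T., Robinson, P.: The
complexity of symmetry breaking in massive graphs. In: DISC (2019).
arXiv:2105.01833

\bibitem{KP} Kothapalli, K., Pemmaraju, S.V.: Super-fast 3-ruling sets. In:
FSTTCS (2012). arXiv:1207.3099

\bibitem{PPPRR} Pai, S., Pandurangan, G., Pemmaraju, S.V., Riaz, T., Robinson,
P.: Symmetry breaking in the Congest model: Time- and message-efficient
algorithms for ruling sets. In: DISC (2017). arXiv:1705.07861

\end{thebibliography}

\end{document}
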